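# NONUNIFORM MONTE CARLO OPTIMISTIC POLICY ITERATION EITHER CONVERGES OR COMPUTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo optimistic policy iteration converges under uniform state selection (Tsitsiklis, 2002), and a recent three-state example shows that it can cycle under a fixed nonuniform law. We determine which combinations of transition structure and sampling frequencies exclude failure. A *design* assigns sampling weights to finitely many types of states and specifies which types may follow which and where decisions occur. The number of states of each type is unrestricted. The recursion converges almost surely on every discounted MDP with a given design if and only if, for each decision type, the successors that can lead back to it have equal weights. Convergence holds for all Robbins–Monro stepsizes and all tie-breaking rules. If the condition fails, by however little, the greedy policies can be made to execute any iterated Boolean circuit, from the zero initialization and with probability arbitrarily close to one. Deciding convergence for an individual MDP is then PSPACE-hard, even at a fixed discount factor. All proofs are analytic.

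## 1 INTRODUCTION

Monte Carlo optimistic policy iteration (OPI) moves one entry of a value table toward a sampled return and then recomputes the greedy policy. Tsitsiklis (2002) showed that it converges when entries are selected uniformly. Anonymous (2026) certified an attracting cycle under a fixed nonuniform law and asked for general conditions that exclude such cycles.

We answer this question, for the same scalar-stepsize recursion, with a dichotomy.

If state $i$ is selected with probability $q_i$, the mean motion under a greedy policy $\mu$ is

$$\dot J=D(J^\mu-J),\qquad D=\operatorname{diag}(q). \tag{1}$$

The classical proof needs $D$ to commute with the transition matrices. Greedy choices, however, depend only on *differences* of transition rows. It is therefore enough that the entries compared in one decision move at a common rate, and even this matters only for entries that the decision can influence in return. We call this condition *balance*. One violation of it, repeated across the state space, supports arbitrary bounded-memory computation.

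**Contributions.** First, balance implies almost-sure convergence (Theorem 1). It can be tested by computing strongly connected components, and it places no bound on $\max_iq_i/\min_iq_i$ or on the discount factor. Second, every unbalanced design contains MDPs on which the stochastic recursion executes any prescribed program (Theorem 2). Together these results classify all designs (Theorem 3). Third, no efficient test decides convergence instance by instance in any unbalanced design, unless $\mathrm P=\mathrm{PSPACE}$ (Corollary 1).

**Relation to convergence results.** For fixed sampling laws, balance includes uniform sampling, acyclic transitions, and the within-state action uniformity of Oliviers & Vinnicombe (2026a). Section 6 compares assumptions and credits the ideas we use.

## 2 SETUP AND THE BALANCE CONDITION

Consider a finite MDP with state set $S$, actions $u\in A(i)$, costs $g(i,u)$, transition rows $P(i,u)$ and discount factor $\alpha\in(0,1)$. For a deterministic stationary policy $\mu$, put

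$$T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J,\qquad G(J)=\{\mu:T_\mu J=TJ\}.$$

The fixed points of $T_\mu$ and $T$ are $J^\mu$ and $J^*$. Vector inequalities are componentwise and norms are supremum norms. We use the following standard facts (Bertsekas & Tsitsiklis, 1996):

- $T_\mu W\le W$ implies $J^\mu\le W$, and $T_\mu W\ge W$ implies $J^\mu\ge W$.
- $J^\mu\ge J^*$, with equality if $\mu\in G(J^\mu)$ or $\mu\in G(J^*)$.
- $G(J')\subseteq G(J)$ for all $J'$ near $J$.

At iteration $t$, choose $\mu_t\in G(J_t)$ by any rule measurable with respect to the history $\mathcal F_t$. Draw $I_t$ from a fixed law $q$, independently of $\mathcal F_t$, and set

$$J_{t+1}=J_t+\gamma_te_{I_t}\big(R_t-J_t(I_t)\big). \tag{2}$$

The return satisfies $\mathbb E[R_t\mid\mathcal F_t,I_t]=J^{\mu_t}(I_t)$ and $|R_t|\le R_{\max}:=\max|g|/(1-\alpha)$. Both the full discounted return and the geometric-horizon return of Anonymous (2026) qualify. The stepsizes are deterministic and satisfy

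$$0<\gamma_t\le1,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty. \tag{3}$$

If $B\ge\max\{\|J_0\|,R_{\max}\}$, then $\|J_t\|\le B$ for all $t$, and

$$J_{t+1}=J_t+\gamma_t\big(D(J^{\mu_t}-J_t)+M_{t+1}\big), \tag{4}$$

where $\mathbb E[M_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[M_{t+1}(j)^2\mid\mathcal F_t]\le4B^2q_j$.

**Contested states.** The transition graph has an edge $i\to j$ when $P_{ij}(u)>0$ for some $u$. A *component* is a strongly connected component of this graph. State $j$ is *contested at $i$* if $P_{ij}(u)$ depends on $u$.

We take $q>0$, with one exception needed in Section 5. A state contested nowhere may have $q_j=0$. Its entry is never updated and does not affect $G(J)$, so we set it to $J^*(j)$ by convention.

**Definition 1.** The law $q$ is *balanced* for the MDP if, for every $i$, it is constant on the states that are contested at $i$ and lie in the component of $i$.

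**Theorem 1 (Convergence under balance).** *If $q$ is balanced, then $J_t\to J^*$ almost surely, for every initial table, every tie-breaking rule and all stepsizes satisfying (3).*

Appendix A contains the proof. As an example, take a seasonal control problem in which each transition advances the season by one. Its sampling frequencies may depend on the season in an arbitrary way.

## 3 THE DICHOTOMY AND MAIN RESULTS

A structural guarantee concerns a family of MDPs of unbounded size, sampled according to some feature of the state. We formalize this as follows.

**Definition 2.** A *design* consists of a finite directed graph of *types* in which every type has a successor, a set of *decision types*, and a weight $r(c)>0$ for each type $c$. Loops are allowed.

An MDP *conforms* to the design if its states carry types $c(i)$ such that every possible transition follows an edge and every state with several actions has a decision type. It is sampled with

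$$q_i=r(c(i))/Z,\qquad Z=\sum_jr(c(j)).$$

The design is *balanced* if, for every decision type $c$, all successors of $c$ from which $c$ is reachable have the same weight.

A *program* is a Boolean circuit $F$ that maps a string in $\{0,1\}^d$ either to another such string or to "halt". Its size $|F|$ counts gates, inputs and outputs. Its *run* from $\xi_0$ is the finite or infinite sequence of strings $\xi_{j+1}=F(\xi_j)$.

Suppose an MDP has $2d$ marked states $(i,0),(i,1)$, $1\le i\le d$, each with actions $0$ and $1$. The policies $(\mu_t)$ *execute* the run if the iterations split into consecutive intervals, one for each string $\xi_j$, with the following property: the marked states at which action $1$ is chosen during interval $j$ are exactly $(1,\xi_j(1)),\dots,(d,\xi_j(d))$.

**Theorem 2 (Universality without balance).** *For every unbalanced design there are $\alpha_0<1$ and $\rho>0$ with the following property. Fix $\alpha\in[\alpha_0,1)$, $\delta\in(0,1)$ and stepsizes satisfying (3). For every program $F$ and input $\xi_0$, there is a conforming MDP with $O(|F|^2)$ states, at most two actions per state and costs in $[-1,1]$ such that, whenever $\|J_0\|\le\rho$, the following hold with probability at least $1-\delta$:*

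1. *The policies $(\mu_t)$ execute the run.*
2. *If the run halts, then $J_t\to J^*$.*
3. *If it does not halt, then $J_t$ has no limit, and at every iteration*
$$\|J^{\mu_t}-J^*\|\ge0.99\max_\mu\|J^\mu-J^*\|>0.$$

*The constant in the state count depends only on the design, $\alpha$, $\delta$ and $\sum_t\gamma_t^2$.*

**Theorem 3 (Dichotomy).** *Fix a design and stepsizes satisfying (3). The recursion converges almost surely on every conforming discounted MDP, from every initial table, if and only if the design is balanced. In that case the limit is $J^*$.*

*Proof.* Suppose $j$ is contested at $i$ and lies in its component. Then $c(i)$ is a decision type, $c(j)$ is one of its successors, and $c(i)$ is reachable from $c(j)$. A balanced design therefore gives a balanced law, and Theorem 1 applies. For an unbalanced design, apply Theorem 2 to a program that never halts. □

### 3.1 MECHANISM OF CONVERGENCE

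On a component, balance says that

$$(P_\nu-P_\mu)D=\Lambda(P_\nu-P_\mu)$$

for all policies $\mu,\nu$ and one positive diagonal matrix $\Lambda$. Each gap between two actions then relaxes at a single rate toward its true value under the current policy. A gap can change sign only toward that value, so an isolated switch improves the policy.

The difficulty lies at ties, where the recursion may mix many policies. We retain, in the limit of small steps, an inequality that comes from the concavity of $T$ and the martingale property of the noise. It forces all policies tied at almost any given time to have the same value. A minimality argument then handles accumulating switches.

### 3.2 MECHANISM OF COMPUTATION

Consider two actions with the same continuation value, one free and one with a small cost. Suppose the free action's continuation is sampled more often. If the common continuation value rises, that estimate rises first, and the costly action becomes greedy.

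Now let the state return to itself with high probability. Choosing the costly action raises the continuation value much further, which reinforces the error until the slow estimate catches up. A small stimulus thus produces a large pulse of fixed shape, followed by recovery.

Rare transitions let one such state stimulate another, and the cost acts as a threshold. We obtain AND and OR gates and arrange them in a ring long enough for each gate to recover before the signal returns. Appendix B analyzes this ring.

### 3.3 FROM PULSES TO THE STOCHASTIC RECURSION

We compare the table with linear filters driven by the policies that the algorithm *actually* chooses. The filters are stable, so one maximal inequality bounds the comparison error for all time. The pulse analysis permits arbitrary choices near ties, which absorbs this error. Appendix C gives the MDP and completes the proof of Theorem 2.

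## 4 ROBUSTNESS

Balance consists of equalities, but for a fixed MDP both conclusions survive small perturbations.

**Proposition 1 (Persistence of convergence).** *If $q>0$ is balanced for an MDP, the conclusion of Theorem 1 holds on that MDP for all laws sufficiently close to $q$.*

*Proof.* By Lemma 1 in Appendix A, it suffices to show that nearby laws have no limit path other than the constant $J^*$. Choose $\varepsilon>0$ such that all policies greedy within distance $\varepsilon$ of $J^*$ are optimal. A limit path that stays in this ball solves $\dot X=D(J^*-X)$ and is bounded on $\mathbb R$, so it equals $J^*$.

Suppose laws $q^k\to q$ had other limit paths $X^k$. Shift time so that $\|X^k(0)-J^*\|\ge\varepsilon$. By (L2) and boundedness, $\|X^k\|\le R_{\max}$, so these paths are uniformly Lipschitz. The compactness argument of Lemma 1 gives a limit path for $q$ with $\|X(0)-J^*\|\ge\varepsilon$. Appendix A shows that none exists. □

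**Proposition 2 (Persistence of computation).** *For each MDP constructed for Theorem 2, conclusions 1–3 persist under sufficiently small changes of $(g,P,\alpha,q)$, including changes that make every transition probability positive.*

*Proof.* Keep the filters and time scale of Appendix C. The tables are bounded, so the perturbation adds uniformly small terms to $\varrho_t$ in (14) and to the greedy gap in (15). Both (15) and the probability bound have slack, so (9) still holds with probability at least $1-\delta$. The unique optimal policy is unchanged, and policy values vary continuously. □

## 5 CONSEQUENCES

### 5.1 DECIDING CONVERGENCE

**Corollary 1.** *Fix an unbalanced design, a rational $\alpha\in[\alpha_0,1)$ and stepsizes satisfying (3). Given a conforming MDP with rational data, started at $J_0=0$, it is PSPACE-hard to distinguish*

$$\mathbb P(J_t\to J^*)\ge0.99\qquad\text{from}\qquad\mathbb P(J_t\text{ has a limit})\le0.01.$$

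*Proof.* Given a polynomial-space Turing machine and an input, construct in polynomial time a circuit that advances its configuration. Let the circuit halt on accepting configurations and fix rejecting ones. Apply Theorem 2 with $\delta=0.01$. The construction in Appendix C takes polynomial time and uses numbers from a fixed finite set of rationals. □

This applies, for example, when some states are sampled $1.001$ times as often as the others and transitions are unrestricted.

### 5.2 ACTION VALUES

The model-free version of (2) samples a pair $(i,u)$ from a fixed positive law, moves $Q_t(i,u)$ toward a bounded unbiased return for $Q^{\mu_t}(i,u)$, and takes $\mu_t$ greedy for $Q_t$.

**Corollary 2.** *Suppose that, at each state $i$, the actions from which $i$ can be reached again are sampled equally often. Then $Q_t\to Q^*$ almost surely under (3), for every tie-breaking rule.*

*Proof.* Split each transition into a free deterministic step $i\to(i,u)$ and a step with cost $g(i,u)$ and law $P(i,u)$. Use discount factor $\sqrt\alpha$. The value of the state $(i,u)$ is then $Q^\mu(i,u)$. The original states are contested nowhere and may receive sampling probability zero. The hypothesis is balance for this MDP. □

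## 6 RELATED WORK

The closest work is Anonymous (2026), which identifies the distortion caused by $D$ and certifies one six-policy cycle by interval arithmetic. That cycle passes through the optimal policy; the nonhalting runs of Theorem 2 never do. Chen (2026) asks for a necessary and sufficient condition, or a computable sufficient one, for the absence of cycles. A revised version of that preprint gives three-state cycles for any three distinct frequencies, and convergence for two states or for limited nonuniformity at a fixed discount. These results do not classify transition structures.

Our convergence proof builds on two earlier ideas. The concavity inequality (5) underlies the proof of Tsitsiklis (2002). Oliviers & Vinnicombe (2026a;b) observed that equal action frequencies within a state make the mean action-value dynamics improve the policy. They pass to the stochastic recursion by a lock-in argument that uses randomized ties and additional stepsize conditions. They allow history-dependent frequencies, which we do not. For fixed laws, Lemmas 2 and 3 remove those two assumptions and cover general balanced structures. Our limit paths refine the differential-inclusion method of Benaïm et al. (2005).

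Other guarantees use frequency normalization (Liu, 2021), feed-forward structure (Lubars et al., 2021; Wang et al., 2022), or a discount below $1/2$ (Delattre & Fournier, 2026). They concern different update rules or use information that a design does not record.

Fearnley & Savani (2015) used circuit iteration to prove PSPACE-hardness of questions about the path of exact policy iteration, an algorithm that always terminates. Here convergence itself is hard to decide. Our construction borrows re-entrant pulses from excitable media (Wiener & Rosenblueth, 1946), synchronized layers and threshold gates from spiking networks (Abeles, 1991; Maass, 1996), and the dual-rail encoding of circuits (Goldschlager, 1977). The new step is to obtain an excitable element from two unequal sampling frequencies.

## 7 LIMITATIONS AND CONCLUSION

With a fixed sampling law and a scalar stepsize, every design either guarantees convergence to $J^*$ or allows the policy sequence to run arbitrary programs. Balance separates the two cases.

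The classification concerns designs, so an individual unbalanced instance may still converge. Corollary 1 limits what can be said efficiently about such instances. We have not optimized $\alpha_0$ or the size of the construction. We do not treat policy-dependent sampling, updates along whole trajectories, or finer designs that prescribe a separate successor set for each action.

## REFERENCES

M. Abeles. *Corticonics*. Cambridge University Press, 1991.

Anonymous. Nonuniform Monte Carlo Optimistic Policy Iteration Can Cycle. Under review for ICLR 2027, 2026.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic Approximations and Differential Inclusions. *SIAM J. Control Optim.*, 44(1):328–348, 2005.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

Y. Chen. Scalar-Stepsize Nonuniform Monte Carlo Optimistic Policy Iteration. arXiv:2606.15978, 2026.

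S. Delattre and N. Fournier. Markov Decision Processes: On the Convergence of the Monte-Carlo First-Visit Algorithm. *SIAM J. Control Optim.*, 64(3):1672–1697, 2026.

J. Fearnley and R. Savani. The Complexity of the Simplex Method. In *STOC*, 2015.

L. M. Goldschlager. The Monotone and Planar Circuit Value Problems Are Log Space Complete for P. *SIGACT News*, 9(2):25–29, 1977.

J. Liu. On the Convergence of Reinforcement Learning with Monte Carlo Exploring Starts. *Automatica*, 129:109693, 2021.

J. Lubars, A. Winnicki, M. Livesay, and R. Srikant. Optimistic Policy Iteration for MDPs with Acyclic Transient State Structure. arXiv:2102.00030, 2021.

W. Maass. Lower Bounds for the Computational Power of Networks of Spiking Neurons. *Neural Computation*, 8(1):1–40, 1996.

O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo Optimistic Policy Iteration: Beyond Uniform State-Action Updates. arXiv:2606.10580, 2026a.

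O. Oliviers and G. Vinnicombe. Exploring Starts Are Not Enough: Counterexamples and a Fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026b.

J. N. Tsitsiklis. On the Convergence of Optimistic Policy Iteration. *JMLR*, 3:59–72, 2002.

C. Wang, S. Yuan, K. Shao, and K. W. Ross. On the Convergence of the Monte Carlo Exploring Starts Algorithm for Reinforcement Learning. In *ICLR*, 2022.

N. Wiener and A. Rosenblueth. The Mathematical Formulation of the Problem of Conduction of Impulses in a Network of Connected Excitable Elements, Specifically in Cardiac Muscle. *Arch. Inst. Cardiol. Méx.*, 16:205–265, 1946.

---

**Appendix roadmap.** Appendix A proves Theorem 1. Appendix B studies a deterministic pulse network. Appendix C realizes that network in an arbitrary unbalanced design and proves Theorem 2.

## A PROOF OF CONVERGENCE UNDER BALANCE

For policies $\nu,\mu$, put

$$\Delta_\nu(J)=T_\nu J-TJ\ge0,\qquad d_{\nu\mu}(J)=T_\nu J-T_\mu J.$$

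If $\mu\in G(J)$, then $TJ=T_\mu J$ and $TJ'\le T_\mu J'$, so

$$\Delta_\nu(J')-\Delta_\nu(J)\ge\alpha(P_\nu-P_\mu)(J'-J). \tag{5}$$

### A.1 LIMIT PATHS

A *limit path* is a bounded Lipschitz map $X:\mathbb R\to\mathbb R^S$, equal to $J^*$ in coordinates with $q_j=0$, for which there are measurable probability weights $\lambda_\mu(s)$ satisfying, for almost every $s$:

- **(L1)** $\lambda_\mu(s)=0$ unless $\mu\in G(X(s))$.
- **(L2)** $\dot X=\sum_\mu\lambda_\mu D(J^\mu-X)$.
- **(L3)** $\frac d{ds}\Delta_\nu(X)\ge\sum_\mu\lambda_\mu\,\alpha(P_\nu-P_\mu)D(J^\mu-X)$ for every $\nu$.

**Lemma 1.** *For any $q$, almost surely every accumulation point of $(J_t)$ equals $X(0)$ for some limit path $X$.*

*Proof.* For each $\mu$, the series $\sum_t\gamma_t\mathbf 1\{\mu_t=\mu\}M_{t+1}$ is an $L^2$-bounded martingale. Fix a sample path on which all these series converge.

Put $s_t=\sum_{k<t}\gamma_k$, and let $\bar J(s)=J_t$ and $\bar\mu(s)=\mu_t$ on $[s_t,s_{t+1})$. Sum (4), and sum (5) with $J=J_t$, $J'=J_{t+1}$, $\mu=\mu_t$. Uniformly over $s''\ge s'$ as $s'\to\infty$, this gives

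$$\bar J(s'')-\bar J(s')=\int_{s'}^{s''}D(J^{\bar\mu}-\bar J)\,ds+o(1),$$

$$\Delta_\nu(\bar J(s''))-\Delta_\nu(\bar J(s'))\ge\int_{s'}^{s''}\alpha(P_\nu-P_{\bar\mu})D(J^{\bar\mu}-\bar J)\,ds-o(1).$$

The errors consist of partial steps at the endpoints and fixed linear images of tails of the convergent series.

Let $J_{t_k}$ converge. The integrands are bounded, so by Arzelà–Ascoli a subsequence of $\bar J(s_{t_k}+\cdot)$ converges locally uniformly to a bounded Lipschitz $X$. Along a further subsequence, the indicators $\mathbf 1\{\bar\mu(s_{t_k}+\cdot)=\mu\}$ converge weak-* in $L^\infty$ to probability weights $\lambda_\mu$.

If $\mu\notin G(X(s))$, its indicator vanishes on a fixed neighborhood of $s$ for large $k$. This gives (L1). Passing to the limit in the two displays and differentiating gives (L2) and (L3). □

### A.2 ONE COMPONENT

Let $q$ be balanced and let $X$ be a limit path. We prove $X\equiv J^*$ by induction over components, starting from those with no outgoing edges.

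Let $K$ be a component and let $K^+$ be the set of states outside $K$ that are reachable from it. Assume $X\equiv J^*$ on $K^+$. The set $K\cup K^+$ is closed under transitions, and (L1)–(L3) restrict to it. We may therefore take $S=K\cup K^+$; the normalization of $q$ plays no role.

Since $K^+$ is also closed, every policy $\mu$ that is greedy somewhere along $X$ has $J^\mu=J^*$ on $K^+$.

For $i\in K$, let $\Lambda_{ii}>0$ be the common value of $q$ on the states of $K$ contested at $i$. Set $\Lambda_{ii}=1$ if there are no such states or if $i\in K^+$. With $\Lambda$ diagonal, balance gives $(P_\nu-P_\mu)Dv=\Lambda(P_\nu-P_\mu)v$ whenever $v$ vanishes on $K^+$. Hence, for every $W$ equal to $J^*$ on $K^+$,

$$\alpha(P_\nu-P_\mu)D(W-X)=\Lambda\big(d_{\nu\mu}(W)-d_{\nu\mu}(X)\big). \tag{6}$$

**Lemma 2 (Tied policies have one value).** *For almost every $s$, all policies in $G(X(s))$ have the same value $V(s)$, and $\dot X=D(V-X)$.*

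*Proof.* Take $s$ at which (L1)–(L3) hold and the derivatives involved exist. Put $V=\sum_\mu\lambda_\mu J^\mu$, and let $\nu\in G(X(s))$.

The nonnegative function $\Delta_\nu(X(\cdot))$ vanishes at $s$, so its derivative there is zero. Also $d_{\nu\mu}(X(s))=0$ whenever $\lambda_\mu>0$. By (L3) and (6),

$$0\ge\Lambda\sum_\mu\lambda_\mu(T_\nu J^\mu-J^\mu)=\Lambda(T_\nu V-V).$$

Thus $J^\nu\le V$ for every greedy $\nu$. Since $V$ is an average of these values, $J^\mu=V$ whenever $\lambda_\mu>0$.

Fix such a $\mu$. For any greedy $\nu$, the function $d_{\nu\mu}(X)=\Delta_\nu(X)-\Delta_\mu(X)$ has value and derivative zero at $s$. Now (L2) and (6) give $d_{\nu\mu}(V)=0$. Therefore $T_\nu V=T_\mu V=V$, so $J^\nu=V$. □

Statements about $V(\cdot)$ below ignore null sets.

**Lemma 3 (Monotonicity).** *The function $V$ is nonincreasing.*

*Proof.* Fix $s_0$ and $\nu\in G(X(s_0))$. We first show that

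$$\begin{aligned}V\equiv W\text{ just after }s_0&\ \Longrightarrow\ W\le J^\nu,\\ V\equiv W\text{ just before }s_0&\ \Longrightarrow\ W\ge J^\nu.\end{aligned}\tag{7}$$

Choose $s$ close to $s_0$ on the relevant side and $\mu\in G(X(s))\subseteq G(X(s_0))$ with $J^\mu=W$. Integrating (6) from $d_{\nu\mu}(X(s_0))=0$ yields

$$0\le d_{\nu\mu}(X(s))=\big(I-e^{-\Lambda(s-s_0)}\big)(T_\nu W-W).$$

So $T_\nu W\ge W$ if $s>s_0$, and $T_\nu W\le W$ if $s<s_0$. This proves (7).

Let $\Sigma$ be the closed set of times having no neighborhood on which $V$ is nonincreasing. On an open interval disjoint from $\Sigma$, the function $V$ is nonincreasing. It takes finitely many values, so it has finitely many steps there.

Suppose $\Sigma\ne\emptyset$. Choose $s_0\in\Sigma$ minimizing the cardinality of $G_0=G(X(s_0))$, and an open interval $I\ni s_0$ on which $G(X(s))\subseteq G_0$. By minimality, $G(X(s))=G_0$ on $\Sigma\cap I$.

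The policies in $G_0$ do not all have the same value, since otherwise $V$ would be constant on $I$. Lemma 2 therefore shows that $\Sigma\cap I$ has measure zero.

If $\Sigma\cap I$ has two points, some complementary interval of $\Sigma$ has both endpoints in $\Sigma\cap I$. Let $W_1\ge W_2$ be the first and last values of $V$ on that interval. Applying (7) at its endpoints gives

$$J^\nu\le W_2\le W_1\le J^\nu\qquad\text{for all }\nu\in G_0.$$

All these values then coincide, a contradiction.

Hence $\Sigma\cap I=\{s_0\}$, and $V$ is a nonincreasing step function on each side of $s_0$. By (7), its value just before $s_0$ is at least its value just after. This contradicts $s_0\in\Sigma$. □

*Proof of Theorem 1.* By Lemma 3, $V$ equals a constant $W$ on some half-line $(-\infty,s_1)$. There $X$ is a bounded solution of $\dot X=D(W-X)$, so it agrees with $W$ in every coordinate with $q_j>0$.

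The remaining coordinates do not affect greedy choices. Thus $W$ is the value of a policy greedy for $W$, and $W=J^*$. Since $J^*\le V\le W$, we have $V\equiv J^*$ and hence $X\equiv J^*$. This completes the induction.

By Lemma 1, the bounded sequence $(J_t)$ almost surely has $J^*$ as its only accumulation point. □

## B THE PULSE NETWORK

### B.1 DEFINITIONS AND CONSTANTS

Fix $0<a<b$. Let $\phi_*$ be the maximum of $e^{-as}-e^{-bs}$ on $s\ge0$, attained at $s_*$. The function

$$\psi(s)=(e^{-as}-e^{-bs})/\phi_*$$

increases from $0$ to $1$ on $[0,s_*]$ and then decreases to $0$. Choose constants in this order:

1. $\omega\in(0,s_*/4)$ with $\psi\ge0.95$ on $[s_*-3\omega,s_*+3\omega]$.
2. A rational $\kappa>0$ with $\psi(s_*-\omega)\le1-3\kappa$. Then $\kappa\le1/60$.
3. $\omega'\in(0,\omega]$ with $\psi(s_*+\omega')\ge1-\kappa/20$.
4. $H_1\ge3s_*$ with $e^{-a(H_1-s_*)}\le\phi_*/4$.
5. A sufficiently small rational $\eta>0$.
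6. $H_2=H_1+\frac1{2a\eta}+\frac2a\log\frac1\eta$, and an integer $L_0$ with $(L_0-1)(s_*-\omega)\ge H_2$.

The finitely many smallness requirements on $\eta$, and all implied constants in estimates involving $\eta$, depend only on $a,b$ and items 1–4.

A *ring* has $L\ge L_0$ layers of *units*, indexed modulo $L$. Each layer has one distinguished unit, its *clock*. Every unit $k$ has two inputs in the preceding layer, possibly equal, and a number $\sigma_k\in\{1,2\}$, standing for OR or AND. Define

$$N_{kl}=\mathbf 1\{l\text{ is the clock of the layer preceding }k\}+\kappa\cdot\#\{\text{inputs of }k\text{ equal to }l\},$$

$$h_k=1+\kappa(\sigma_k-\tfrac12).$$

Each unit carries a measurable signal $u_k:\mathbb R\to\{0,1\}$ and is *on* when $u_k=1$. Let $x_k,y_k\in[0,1]$ be the bounded solutions of

$$\dot x_k=a(u_k-x_k),\qquad\dot y_k=b(u_k-y_k).$$

Its output and stimulus are

$$w_k(s)=\frac{y_k(s)-x_k(s)}{\phi_*}=\int_0^\infty\psi'(v)\,u_k(s-v)\,dv,\qquad E_k=(Nw)_k. \tag{8}$$

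Unimodality of $\psi$ gives $|w_k|\le1$, and so $|E_k|\le1+2\kappa$. We assume that, for all $s\ge0$,

$$u_k=\begin{cases}1&\text{if }w_k/\eta+E_k\ge h_k+\kappa/8,\\0&\text{if }w_k/\eta+E_k\le h_k-\kappa/8.\end{cases} \tag{9}$$

Between these thresholds the signal is arbitrary.

### B.2 ONE UNIT

We omit the index $k$. A unit is *at rest* if $x,y\le\eta^2$, and *idle* if in addition $u=0$. It *fires* at time $\tau$ if $w(\tau)=4\eta$ and $y(\tau)\le\sqrt\eta$.

**Lemma 4.** *Under (9), the following hold at nonnegative times.*

*(i) If the unit is at rest at $s'$ and $E<h-\kappa/4$ on $[s',s'']$, it is idle on $[s',s'']$.*

*(ii) If it is at rest at $s'$, then $w\ge-\kappa\eta/8$ on $[s',s'+2\omega]$. If also $E\ge h+\kappa/4$ on a subinterval of length $\omega'$, then $w$ reaches $4\eta$ in $[s',s'+2\omega]$, and the unit fires at the first such time.*

*(iii) If it fires at $\tau$, then $u(\tau+s)=1$ and $|w(\tau+s)-\psi(s)|\le\sqrt\eta$ for $0\le s\le H_1$, whatever the stimulus.*

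*(iv) If it fires in $[s',s'+2\omega]$ and $E\le1/3$ on $[s'+H_1,s'']$, then $w\le1/4$ on $[s'+H_1,s'']$ and the unit is idle on $[s'+H_2,s'']$.*

*Proof.* We use two observations. The first is a barrier property: for $c>0$,

$$w(s')\le c\eta\ \text{ and }\ E<h-\kappa/8-c\text{ on }[s',s'']\quad\Longrightarrow\quad u=0\text{ and }w\le c\eta\text{ on }[s',s'']. \tag{10}$$

Indeed, by compactness and (9) there is $c'>c$ such that $w\le c'\eta$ forces $u=0$ on this interval. While $u=0$,

$$\dot w=-bw-(b-a)x/\phi_*\le-bw.$$

So $w$ stays at most $c\eta$ and never reaches $c'\eta$.

For the second observation, put $C=b\phi_*/(b-a)$. Direct differentiation shows that

$$z:=y-Cw=\frac{bx-ay}{b-a}\qquad\text{satisfies}\qquad\dot z=aCw. \tag{11}$$

(i) At rest, $|w|\le\eta^2/\phi_*\le\kappa\eta/8$. Apply (10) with $c=\kappa/8$. Both $x$ and $y$ decrease while $u=0$.

(ii) In (8), the signal before $s'$ contributes at most $\eta^2/\phi_*$ in absolute value. The signal after $s'$ contributes a nonnegative amount, because $2\omega<s_*$. This gives the lower bound.

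Rule (9) now forces $u=1$ on the given subinterval. At its end, $w\ge\psi(\omega')-\kappa\eta/8>4\eta$. Let $\tau$ be the first time after $s'$ with $w=4\eta$. By (11),

$$y(\tau)\le z(s')+8aC\omega\eta+4C\eta=O(\eta),$$

which is at most $\sqrt\eta$.

(iii) By (9), $w\ge3\eta$ forces $u=1$. As long as the unit remains on,

$$w(\tau+s)=(1-y(\tau))\psi(s)+4\eta e^{-as}.$$

The right side exceeds $3\eta$ throughout $[0,H_1]$. Its second term suffices while $e^{-as}\ge0.8$. On the rest of the interval its first term has a positive lower bound independent of $\eta$. The formula therefore holds on all of $[0,H_1]$, and it gives the stated estimate.

(iv) At time $s'+H_1$, the unit has been on for at least $H_1-s_*$. Hence $1-x\le\phi_*/4$ and $1-z\le C/4$.

From that time, as long as $w>\eta/2$, the variable $z$ increases at rate at least $aC\eta/2$, and

$$0<Cw=y-z\le1-z\le C/4.$$

This phase has $w\le1/4$ and lasts at most $1/(2a\eta)$. Afterwards (10), with $c=1/2$, keeps the unit off with $w\le\eta/2$. It reaches rest within a further time $(2/a)\log(1/\eta)$. □

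### B.3 PROPAGATION AROUND THE RING

Let $A_0$ be a subset of layer $0$ containing its clock. For $n\ge0$, a unit $k$ of layer $n+1$ belongs to $A_{n+1}$ if $A_n$ contains the clock of layer $n$ and at least $\sigma_k$ of the inputs of $k$, counted with multiplicity. Let $n_\dagger\le\infty$ be the first index with $A_n=\emptyset$. We assume that $A_n$ contains its clock for every $0\le n<n_\dagger$.

Let $s^\circ<s_*$ solve $\psi(s^\circ)=4\eta$, so $s^\circ=O(\eta)$. At negative times, let the units of $A_0$ be on during $[-s^\circ,0)$, and let all signals otherwise be zero. Then the units of $A_0$ fire at time $0$, and all others are at rest.

**Proposition 3 (Pulse propagation).** *Under (9), there are times $\zeta_0=0,\zeta_1,\dots$, finite exactly for $n\le n_\dagger$ and with $\zeta_{n+1}\ge\zeta_n+s_*-\omega$, such that:*

*(a) For $0\le n\le n_\dagger$, the units of layer $n$ that are on at some time in $[\zeta_n,\zeta_{n+L})$ are exactly those of $A_n$.*

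*(b) For $1\le n\le n_\dagger$, layer $n$ is idle at time $\zeta_n$, and the clock of layer $n-1$ has output $1-2\kappa$ then.*

*(c) If $n_\dagger=\infty$, some unit is on at every time $s\ge0$. Otherwise all units are eventually off.*

*Proof.* Put $A_m=\emptyset$ and $\zeta_m=0$ for $m<0$. Let $\mathcal P(m,s)$ denote these two assertions:

- **(P1)** Every unit of layer $m$ outside $A_m$ is idle on $[\zeta_m,s]$.
- **(P2)** Every unit of $A_m$ fires in $[\zeta_m,\zeta_m+2\omega]$, has output at most $1/4$ on $[\zeta_m+H_1,s]$, and is idle on $[\zeta_m+H_2,s]$.

*Passing to the next layer.* Let $m\le n_\dagger$. Suppose $\mathcal P(m-1,s)$ holds and the units of layer $m$ outside $A_m$ are at rest at $\zeta_m$. If $m\ge1$, such a unit $k$ has at most $\sigma_k-1$ inputs in $A_{m-1}$, so

$$E_k\le1+\kappa(\sigma_k-1)+O(\eta^2)<h_k-\kappa/4.$$

If $m\le0$, the preceding layer is idle and the same bound holds. Lemma 4(i) gives (P1) for $m$.

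On $[\zeta_m+H_1,s]$, every stimulus in layer $m$ is at most $(1+2\kappa)/4\le1/3$. Thus Lemma 4(iv) gives (P2) as soon as the required firings are known.

*Induction.* The hypothesis at stage $n$ is that $\mathcal P(m,\zeta_n)$ holds for $n-L<m<n$ and that, if $n\ge1$, layer $n$ is idle at $\zeta_n$. It holds at $n=0$, because all stimuli at time $0$ are $O(\eta)$.

Define $\zeta_{n+1}$ as the first time after $\zeta_n$ at which the clock of layer $n$ has output $1-2\kappa$, or $\infty$ if there is none. Take any finite $s\in[\zeta_n,\zeta_{n+1}]$.

Layer $n+1$ is at rest at $\zeta_n$, by $\mathcal P(n+1-L,\zeta_n)$ and the choice of $L_0$. On $[\zeta_n,s]$ its stimuli are at most

$$(1-2\kappa)+2\kappa=1<h_k-\kappa/4.$$

It stays idle by Lemma 4(i), so $\mathcal P(n+1-L,s)$ holds. Passing around the ring one layer at a time, we obtain $\mathcal P(m,s)$ for all $n-L<m<n$, and (P1) for $m=n$.

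*The case $n=n_\dagger$.* All of layer $n$ is idle up to every such $s$, which forces $\zeta_{n+1}=\infty$. The assertions just obtained therefore hold for all $s\ge\zeta_n$. Every unit is idle after $\zeta_n+H_2$, and the induction ends.

*The case $n<n_\dagger$.* We show that the units of $A_n$ fire in $[\zeta_n,\zeta_n+2\omega]$, each when its output first reaches $4\eta$ in that interval, and that the clock's firing time $\tau_n$ satisfies

$$\tau_n+s_*-\omega\le\zeta_{n+1}\le\tau_n+s_*. \tag{12}$$

For $n=0$ the firings are given. For $n\ge1$, inequality (12) at the preceding stage shows that

$$I=[\tau_{n-1}+s_*,\ \tau_{n-1}+s_*+\omega']\subseteq[\zeta_n,\zeta_n+2\omega].$$

On $I$, Lemma 4 bounds the outputs of layer $n-1$ from below:

- The clock has output at least $1-\kappa/20-\sqrt\eta$, by (iii).
- Each unit of $A_{n-1}$ fired within $2\omega$ of the clock, so its output is at least $0.95-\sqrt\eta$, by (iii).
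- Every other unit was at rest at $\zeta_n$, so its output is at least $-\kappa\eta/8$, by (ii).

Consequently, for $k\in A_n$,

$$E_k\ge1-\kappa/20+0.95\,\kappa\sigma_k-O(\sqrt\eta)\ge h_k+\kappa/4\qquad\text{on }I.$$

Lemma 4(ii) gives the firings, and hence (P2) for $m=n$.

By Lemma 4(iii), the output of the clock of layer $n$ is at most $1-3\kappa+\sqrt\eta$ on $[\zeta_n,\tau_n+s_*-\omega]$ and at least $1-\sqrt\eta$ at $\tau_n+s_*$. This proves (12) and the spacing bound. Taking $s=\zeta_{n+1}$ gives the hypothesis at stage $n+1$.

The induction establishes $\mathcal P(m,s)$ for all finite $s\in[\zeta_m,\zeta_{m+L}]$, and it gives (a) and (b). If $n_\dagger=\infty$, then $\tau_0=0$ and $\tau_{n+1}\le\tau_n+s_*+2\omega\le\tau_n+H_1$. The intervals on which clocks are on therefore cover $[0,\infty)$, which completes (c). □

## C PROOF OF UNIVERSALITY

Fix an unbalanced design. Some decision type $c$ has two successors, of weights $a<b$, from which $c$ is reachable. Choose a closed walk from $c$ beginning with each of them. By repeating the walks, give them a common length $\ell\ge2$. Take the constants of Appendix B for these $a,b$.

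### C.1 FROM THE PROGRAM TO A RING

Represent halting by an extra output bit meaning "continue". Replace each wire of $F$ by two wires, one for each truth value. De Morgan's laws give an equivalent circuit of two-input AND and OR gates. Take the AND of each output wire of the next string with the continue bit.

Insert copying gates, which are OR gates with equal inputs, to arrange the circuit in $L\ge L_0$ layers. Layer $0$ holds the $2d$ input wires, which are the marked units, and it copies the outputs from layer $L-1$.

Add a clock to each layer. The clock of layer $0$ copies the continue bit, and every other clock copies the preceding clock. The ring has $O(|F|^2)$ units.

Let $A_0$ consist of the clock and the wires encoding $\xi_0$. Then $A_{jL}$ encodes $\xi_j$ throughout the run. If $F(\xi_j)$ is "halt", then $n_\dagger=(j+1)L$. Before $n_\dagger$, every $A_n$ contains its clock.

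### C.2 FROM THE RING TO AN MDP

Each unit $k$ becomes a state of type $c$ with two actions. Action $0$ is free. Action $1$ costs $\theta_k$, a rational number depending only on $\sigma_k$, with

$$|\theta_k-\eta\phi_*h_k|\le\eta^2.$$

In particular $0<\theta_k\le2\eta$.

Action $u$ leads to a private chain of $\ell-1$ free single-action states, whose first state we call $k^u$. The types along the two chains follow the two closed walks, so that $k^1$ has weight $a$ and $k^0$ has weight $b$. From the end of either chain, the process moves to unit $l$ with probability $p_{kl}$, where

$$\alpha^\ell p_{kk}=\frac1{1+\theta_k},\qquad\alpha^\ell p_{kl}=\frac{\eta\theta_kN_{kl}}{1+\theta_k}\quad(l\ne k).$$

With the remaining probability it enters a *sink* at a state of type $c$. The sink is a closed cycle of $\ell$ free single-action states following one of the walks.

For each $k$, the right sides sum to at most $(1+\theta_k/2)/(1+\theta_k)<1$. Since $\theta_k$ takes only two values, these are valid probabilities for all $\alpha\ge\alpha_0$, where $\alpha_0\in[1/2,1)$ depends only on the design. The MDP conforms to the design.

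Let $u=(u_k)$ be the actions of a policy $\mu$, and put $v_k=J^\mu(k)$. The two chains have the same continuation value

$$U_k:=\alpha J^\mu(k^0)=\alpha J^\mu(k^1)=\alpha^\ell\sum_lp_{kl}v_l.$$

Substituting $v_k=\theta_ku_k+U_k$ in the term $l=k$ gives $U=u+\eta Nv$. The rows of $N$ sum to at most $2$, so $0\le v\le(1+2\eta)/(1-2\eta)\le2$. It follows that

$$0\le v-u\le6\eta,\qquad\|U-(u+\eta Nu)\|\le12\eta^2. \tag{13}$$

The unique optimal policy is $u=0$, with value $0$.

### C.3 INITIALIZATION AND NOISE

Take $x(0),y(0)$ from Appendix B.3. Choose a rational table $J^\circ$ such that $\alpha J^\circ(k^1)$ and $\alpha J^\circ(k^0)$ are within $\eta^2/2$ of $(x+\eta Nx)_k(0)$ and $(y+\eta Ny)_k(0)$, respectively. Set its other entries to zero. Then $\|J^\circ\|=O(\eta)$, and its entries can be taken from a finite set independent of the program.

The MDP of Theorem 2 has the shifted costs

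$$g(i,u)-J^\circ(i)+\alpha P(i,u)J^\circ\in[-1,1].$$

This shift subtracts $J^\circ$ from every policy value. A policy is greedy at $J$ for the shifted costs exactly when it is greedy at $J+J^\circ$ for the original costs. Adding $J^\circ$ to the iterates therefore gives a solution of (4) for the MDP of Appendix C.2, with the same policies and the same noise.

We work with these translated iterates. Taking $\rho=\eta^2/2$, we have $\|J_0-J^\circ\|\le\eta^2/2$, and the noise bound holds with $B=1/(1-\alpha)$.

Let $\pi$ be the total sampling probability of the states $k^0,k^1$. We require

$$4B^2\pi\sum_t\gamma_t^2\le\delta\eta^4/2.$$

This already holds if $\sum_t\gamma_t^2$ is below a constant independent of the program. For other stepsizes, add disjoint copies of the sink until it holds. Doing so multiplies the number of states by a factor independent of the program.

Doob's inequality and a union bound now show that, with probability at least $1-\delta/2$,

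$$\sup_t\Big|\sum_{t'<t}\gamma_{t'}M_{t'+1}(j)\Big|\le\eta^2\qquad\text{for all states }j\text{ of the form }k^0,k^1.$$

The same requirement gives $q_j\gamma_t\le\eta^2$ for these states. We work on this event.

### C.4 THE POLICIES OBEY THE PULSE RULE

Put $s_t=Z^{-1}\sum_{t'<t}\gamma_{t'}$, and define $u_k(s)=\mu_t(k)$ on $[s_t,s_{t+1})$. At negative times use the signals of Appendix B.3. These signals determine $x$, $y$, $w$ and $E$.

Fix $j=k^1$. The function $f=(x+\eta Nx)_k$ solves

$$\dot f=a\big((u+\eta Nu)_k-f\big),$$

and both $f$ and its target lie in $[0,2]$. Put

$$\beta_t=q_j\gamma_t=a(s_{t+1}-s_t),\qquad\epsilon_t=\alpha J_t(j)-f(s_t).$$

By (4), (13) and $|1-e^{-\beta}-\beta|\le\beta^2/2$,

$$\epsilon_{t+1}=(1-\beta_t)\epsilon_t+\beta_t\varrho_t+\alpha\gamma_tM_{t+1}(j),\qquad|\varrho_t|\le13\eta^2,\qquad|\epsilon_0|\le\eta^2. \tag{14}$$

Let $Y_t=\alpha\sum_{t'<t}\gamma_{t'}M_{t'+1}(j)$. Then $\epsilon_{t+1}-Y_{t+1}$ is a convex combination of $\epsilon_t-Y_t$ and $\varrho_t-Y_t$. Hence $|\epsilon_t-Y_t|\le14\eta^2$ and $|\epsilon_t|\le15\eta^2$ for all $t$. Within one step, $f$ moves by at most $2\eta^2$.

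The same argument applies to $k^0$, with $y,b$ in place of $x,a$. For every $s\in[s_t,s_{t+1})$ we conclude that

$$\Big|\big[\alpha J_t(k^0)-\alpha J_t(k^1)-\theta_k\big]-\eta\phi_*\big[w_k(s)/\eta+E_k(s)-h_k\big]\Big|\le35\eta^2<\frac{\eta\phi_*\kappa}8. \tag{15}$$

Action $1$ is uniquely greedy when the first bracket is positive, and action $0$ is uniquely greedy when it is negative. Thus (9) holds at all times, and Proposition 3 applies.

### C.5 COMPLETION OF THE PROOF OF THEOREM 2

Assign iteration $t$ to interval $j$ if $s_t\in[\zeta_{jL},\zeta_{(j+1)L})$. If the run halts, extend its last interval to infinity. By Proposition 3(b), all marked units are off during any step that contains a boundary between intervals. Proposition 3(a) then shows that the policies execute the run.

If the run halts, $\mu_t$ is eventually optimal by Proposition 3(c). From then on,

$$J_{t+1}-J^*=(I-\gamma_tD)(J_t-J^*)+\gamma_tM_{t+1}.$$

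The series $\sum_t\gamma_tM_{t+1}$ converges almost surely and $\sum_t\gamma_t=\infty$, so $J_t\to J^*$.

Suppose the run does not halt, and let $k$ be the clock of layer $0$. By Proposition 3(b), its output is $O(\eta^2)$ at the times $\zeta_{jL}$, $j\ge1$, and is $1-2\kappa$ at the times $\zeta_{jL+1}$. By (15),

$$\alpha\big(J_t(k^0)-J_t(k^1)\big)=\phi_*w_k(s)+O(\eta),\qquad s\in[s_t,s_{t+1}).$$

Therefore $J_t$ has no limit.

Finally, some unit is on at every iteration, so (13) gives $\|J^{\mu_t}-J^*\|\ge1$. Chain values are discounted averages of unit values and zero, so (13) also gives $\|J^\mu-J^*\|\le1+6\eta$ for every policy. Taking $\eta$ with $0.99(1+6\eta)<1$ proves conclusion 3. □
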